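# Linear Programming with Violations under Perturbed Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear programs with $n$ variables and $m$ constraints, up to $k$ of which may be violated. In fixed dimension, the known exact algorithms for general $k$ take about $m^n$ steps. We show that randomness in the right-hand side alone removes the dimension from the exponent of $m$. Suppose that the variables lie in the unit cube and that each right-hand side receives independent Gaussian noise, of magnitude at least $\sigma$ relative to the norm of its row. The matrix, the objective and $k$ are arbitrary. For fixed $n$, a fixed number of side constraints and $1/m\le\sigma\le1$, our algorithm finds an exact optimum with high probability in an expected $\tilde O(m\sigma^{1-n})$ arithmetic operations. This is near-linear when $\sigma$ is constant. The algorithm does not certify optimality. We also show that the exponent of $1/\sigma$ cannot be lowered for any $n\ge2$, assuming the randomized Strong Exponential Time Hypothesis in the same model of computation.

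## 1 Introduction

Given inequalities $a_i^\top x\ge b_i$, $i=1,\dots,m$, with $a_i\ne0$, let
$$V(x):=|\{i:\ a_i^\top x<b_i\}|$$
count those that fail at $x$. We consider the *$k$-violation linear program* (KVLP) in the form
$$\begin{aligned}\min\quad&\varphi(x)+\omega V(x)\\ \text{s.t.}\quad&V(x)\le k,\\ &x\in P.\end{aligned}\tag{1}$$
Here $P$ is the part of $[0,1]^n$ cut out by at most $s\ge1$ linear side constraints, and $\omega\ge0$. The function $\varphi$ is linear, or more generally a ratio of affine functions whose denominator is positive on $P$. The usual KVLP has $\omega=0$. The choice $\varphi=0$, $\omega=1$, $k=m$ gives the maximum feasible subsystem problem [1]. Sampled chance constraints, value-at-risk portfolio selection and halfspace depth all lead to problems of this form.

Qiu, Ahmed, Dey and Wolsey [17] studied the covering case, in which the data are nonnegative, and proved it strongly $\mathcal{NP}$-hard. They also found that dense random instances can occupy a solver for hours. They attributed this to the large number of choices of violated constraints that give almost the same objective value. This raises the question of whether such near-ties make the optimum hard to find when the data are noisy.

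In the worst case the problem is expensive even in low dimension. For fixed $n\ge2$ and $s$, constructing the hyperplane arrangement solves it in $O(m^n)$ steps [7]. Faster algorithms are known when $k$ is small [6, 14], or when the number of violations may exceed the target by a factor $1+\varepsilon$ [2]. In sampled chance constraints, however, $k$ is proportional to $m$. For general $k$, exact solution takes time $m^{\Omega(n)}$ under the Exponential Time Hypothesis [9]. Further conditional lower bounds, for linear classification, appear in [15].

We use the smoothed analysis of Spielman and Teng [18]. As in the linear programming algorithm of Kelner and Spielman [12], only the right-hand side is perturbed.

**Definition 1.** *Let $0<\sigma\le1$. An instance of (1) is* $\sigma$-perturbed *if $a_1,\dots,a_m,\varphi,\omega,k,P$ are fixed and the $b_i$ are independent normal variables, with arbitrary means $\bar b_i$ and standard deviations $\sigma_i\ge\sigma\|a_i\|_1$.*

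An algorithm receives the realized instance and $\sigma$, but not the $\bar b_i$ or $\sigma_i$. We count arithmetic operations and comparisons on real numbers.

**Theorem 1.** *There is an algorithm that, given $\zeta\in(0,1/2]$ and a $\sigma$-perturbed instance of (1), returns an optimal solution or correctly reports infeasibility with probability at least $1-\zeta$. Its expected number of operations is at most*
$$\Big(m+\frac1\sigma\Big)\,\sigma^{1-n}\,\Big(ns\ln\frac{2m}{\sigma\zeta}\Big)^{O(n)}.\tag{2}$$
*Probability and expectation refer to the perturbation. Any point returned is feasible.*

For fixed $n$ and $s$, with $1/\zeta$ polynomial in $m$, the bound moves from $\tilde O(m)$ at constant $\sigma$ to the worst-case value $\tilde O(m^n)$ at $\sigma=1/m$. Here $\tilde O$ hides polylogarithmic factors. No assumption is made on the matrix, so sparse, repeated and nearly parallel rows are allowed. In Section 2 we show that, under the randomized Strong Exponential Time Hypothesis, the exponent of $1/\sigma$ in (2) cannot be reduced for any $n\ge2$.

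The closest earlier method known to us is that of Grill, Valko and Munos [10]. They approximately maximize a Brownian motion on an interval by a best-first search whose bounds hold with high probability, and they bound its cost by counting near-optimal grid points. We follow this plan. Their count relies on the decomposition of a Brownian path at its maximum, whereas $V$ has $n$ parameters and an unknown mean. Cube-root asymptotics [13] locate the optimum of similar counting functions for identically distributed data with a unique nondegenerate population optimum. Here the mean problem may have many optima, or a continuum of them. We count near-optimal regions by a change of measure, related in spirit to the isolation arguments of Beier and Vöcking [5].

We begin with the lower bound (Section 2). We then reduce (1) to local problems with almost uniform right-hand sides (Section 3), and construct polynomial bounds on $V$ (Section 4). These bounds drive a branching scheme, whose analysis proves Theorem 1 (Section 5). Finally, we apply the theorem to covering programs, portfolio selection and halfspace depth (Section 6).

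## 2 Difficulty of Solving Perturbed KVLP

The randomized Strong Exponential Time Hypothesis (SETH, cf. [11]) states that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $\nu$ variables has no bounded-error algorithm running in time $O(2^{(1-\varepsilon)\nu})$. We understand it for the machine on which the algorithm in question runs. A real-number machine may draw normal variables. For a bit machine, the perturbed data below can be rounded to $O(\log(m/\sigma))$ bits without affecting the proof.

We first reduce satisfiability to an intermediate problem. The encoding by residues goes back to Stockmeyer and Meyer [19].

> *Grid Avoidance:* Given $N$ and a list of equations $\alpha^\top y=z$ with integer data and $\alpha\ne0$, is there a point $y\in\{0,\dots,N-1\}^n$ that satisfies none of them?

**Lemma 1.** *Fix $n$ and $q$. A $q$-CNF formula on $\nu$ variables reduces, in time $2^{\nu/n+o(\nu)}$, to Grid Avoidance with $N=2^{\nu/n+o(\nu)}$, at most $N\nu^{O(q)}$ equations, and $\|\alpha\|_1\le\Lambda=\nu^{O(q)}$ in every equation.*

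*Proof.* Let $g=\lceil2\log_2\nu\rceil$, and split the variables into $G=\lceil\nu/g\rceil$ blocks of size at most $g$. For large $\nu$ we can give the blocks distinct primes $\pi_1,\dots,\pi_G$ in $(2^g,2^{g+1}]$. Assign block $t$ to a coordinate $j(t)$, with at most $\lceil G/n\rceil$ blocks per coordinate. Put $N=2^{(g+1)\lceil G/n\rceil}$.

A grid point $y$ gives the variables of block $t$ the low-order bits of $y_{j(t)}\bmod\pi_t$. By the Chinese remainder theorem, every truth assignment arises in this way.

A clause involves a set $T$ of at most $q$ blocks. Let $\pi=\prod_{t\in T}\pi_t=\nu^{O(q)}$. The clause is false for at most $\pi$ residue patterns $(r_t)_{t\in T}$. A given pattern occurs exactly when
$$\sum_{t\in T}\frac{\pi}{\pi_t}\,(y_{j(t)}-r_t)\equiv0\pmod\pi .$$
This says that $\alpha^\top y$ lies in a certain residue class, where $\alpha$ is nonzero, nonnegative and satisfies $\|\alpha\|_1\le q\pi$. List the equation $\alpha^\top y=z$ for every $z\in[0,(N-1)\|\alpha\|_1]$ in that class.

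There are $\nu^{O(q)}$ distinct clauses, so the list has the stated length. A grid point avoids the list exactly when its assignment satisfies the formula. □

**Theorem 2.** *Assume randomized SETH, and fix $n\ge2$ and $0<\varepsilon<1$. Consider deciding the feasibility of (1) with $P=[0,1]^n$.*

*(i) No bounded-error algorithm does so for all instances in time $O(m^{n-\varepsilon})$.*

*(ii) No algorithm does so for all $\sigma$ and all $\sigma$-perturbed instances, with success probability $9/10$, in expected time $O((m+1/\sigma)^{n-\varepsilon})$.*

*In particular, the factor $\sigma^{1-n}$ in (2) cannot be replaced by $\sigma^{1-n+\varepsilon}$.*

*Proof.* We turn the instance of Lemma 1 into the question of whether a family of slabs covers a box, a problem familiar from [8]. Let $\eta=1/(8\Lambda)$, and take the following open slabs:

- $z-\frac12<\alpha^\top y<z+\frac12$, for every listed equation;
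- $z+\eta<y_j<z+1-\eta$, for every $j$ and $z=0,\dots,N-2$.

For each slab $l<\alpha^\top y<u$, introduce the two constraints $\alpha^\top y\le l$ and $\alpha^\top y\ge u$. A point inside the slab violates both, and a point outside violates exactly one. Let $k$ be the number of slabs, so that $m=2k$. Then a point of $[0,N-1]^n$ has at most $k$ violations exactly when it lies in no slab.

Now move each right-hand side by less than $\eta/2$. Every slab remains nonempty. A grid point that avoids all equations still lies in no slab.

Conversely, suppose that $y\in[0,N-1]^n$ lies in no slab. The slabs of the second kind force $\|y-y^0\|_\infty\le3\eta/2$ for some grid point $y^0$. If $y^0$ satisfied a listed equation, then $|\alpha^\top y-z|\le3/16$, and $y$ would lie in the corresponding slab. Hence the moved instance is feasible exactly when the formula is satisfiable.

Substitute $y=(N-1)x$, so that each row has $\|a_i\|_1\le N\Lambda$. Take $\sigma=\eta/(2N\Lambda\nu)$ and $\sigma_i=\sigma\|a_i\|_1$. A move of $\eta/2$ is then at least $\nu$ standard deviations, so the perturbation preserves the answer with probability $1-o(1)$.

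Both $m$ and $1/\sigma$ are at most $2^{\nu/n+o(\nu)}$. An algorithm as in (i) or (ii), stopped after ten times its expected time bound, would therefore decide $q$-SAT with bounded error in time $2^{(1-\varepsilon/n)\nu+o(\nu)}$ for every fixed $q$. This contradicts SETH. □

## 3 Localization

We now turn to the algorithm. Scale the rows so that $\|a_i\|_1=1$, and let
$$K:=\Big\lceil C_0\,n^2\ln\frac{2m}{\sigma\zeta}\Big\rceil .$$
We choose the absolute constant $C_0$ so that $K\ge10^4n^2$, and so that each of the finitely many error terms below of the form
$$(mK/\sigma)^{O(n)}e^{-K}\tag{3}$$
is at most $\zeta$.

We use Bernstein's inequality in the following form. If $X_i$ are independent, $|X_i-\mathbb EX_i|\le b$, and their variances sum to at most $S$, then
$$\Big|\sum_i(X_i-\mathbb EX_i)\Big|\le\sqrt{2KS}+bK\quad\text{with probability at least }1-2e^{-K}.\tag{4}$$

### 3.1 Patches

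Let $D=\sigma/K^2$ and $L=\lceil2/D\rceil$. Divide $[0,1]^n$ into $L^n$ equal closed cubes, called *patches*. We solve (1) on each patch and return the best result.

For a patch $U$ with center $x_U$, introduce the coordinates and thresholds
$$w=\frac{x-x_U}{D},\qquad\xi_i=\frac{b_i-a_i^\top x_U}{D}.$$
The patch becomes a cube $W\subseteq[-\frac14,\frac14]^n$, and $|a_i^\top w|\le\frac14$ on $W$. Let $I=I_U=\{i:|\xi_i|\le1\}$ and $V_0=|\{i:\xi_i>1\}|$. Regarding $V$, $\varphi$ and $P$ as expressed in the new coordinates, we have
$$V(w)=V_0+\sum_{i\in I}\mathbf 1\{a_i^\top w<\xi_i\},\qquad w\in W.\tag{5}$$

**Lemma 2.** *We have $\sum_U(|I_U|+1)\le(m+1/\sigma)\sigma^{1-n}K^{O(n)}$. The sets $I_U$ and the numbers $V_0$ of all patches can be computed within the same bound.*

*Proof.* Each row has a coordinate $j$ with $|a_{ij}|\ge1/n$. Consider one of the $L^{n-1}$ lines of patches in direction $j$. Along it, $\xi_i$ changes monotonically in steps of at least $1/(nLD)\ge1/(3n)$. Thus $i\in I_U$ for at most $6n+1$ consecutive patches, and $\xi_i>1$ on an initial or final segment.

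Find these ranges by binary search. Record the segment endpoints and take prefix sums in each of the $n$ directions to obtain the numbers $V_0$. The total work is $(mL^{n-1}+L^n)K^{O(1)}$, and $L\le3K^2/\sigma$. □

The *coarse data* of a patch are the set $I$ and the signs of $\xi_i$ for $i\notin I$. Put $z_i=(a_i^\top x_U-\bar b_i)/\sigma_i$. We call the coarse data *admissible* if $|z_i|\le K$ for all $i\in I$. The algorithm does not need to test this.

**Lemma 3.** *The coarse data of a patch are admissible with probability at least $1-me^{-K}$. Conditionally on admissible coarse data, the $\xi_i$, $i\in I$, are independent, and:*

*(i) the density $f_i$ of $\xi_i$ satisfies $\frac14\le f_i\le1$ on $[-1,1]$;*

*(ii) $G_i(t):=\mathbb P\{\xi_i>t\}$ is within $e^{-K}$, on $[-1,1]$, of a polynomial of degree less than $K$.*

*Proof.* If $|z_i|>K$ and $i\in I$, then $b_i$ is at least $K-1$ standard deviations from its mean. This has probability at most $e^{-K}$. The conditioning concerns each row separately, so it preserves independence.

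Let $\epsilon_i=D/\sigma_i\le K^{-2}$. On $[-1,1]$, the density $f_i(t)$ is proportional to $\exp(-z_i\epsilon_it-\epsilon_i^2t^2/2)$. The exponent has modulus at most $\frac14$ for all complex $t$ with $|t|\le3$. After normalization, $f_i\ge e^{-1/2}/2$ on $[-1,1]$, and its analytic extension has modulus at most $e^{1/2}/2$ on that disc. This proves (i).

It follows that $G_i(t)=\int_t^1f_i$ has modulus at most $4$ on the disc. By Cauchy's estimate, its Taylor polynomial of degree $K-1$ has error at most $\sum_{d\ge K}4\cdot3^{-d}\le e^{-K}$ on $[-1,1]$. □

From here until Section 5.3, we fix a patch and condition on admissible coarse data.

### 3.2 Cells adapted to the matrix

The expected number of constraints separating two points of $W$ with difference $v$ is of order $\sum_{i\in I}|a_i^\top v|$. This quantity can depend strongly on the direction of $v$. We correct for that with the barycentric spanner construction of Awerbuch and Kleinberg [3].

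**Lemma 4.** *In $(|I|+1)K^{O(1)}$ operations one can find an invertible matrix $B$ such that the norm $\|v\|_B:=\|Bv\|_\infty$ satisfies*
$$\|v\|_B\le\sum_{i\in I}|a_i^\top v|+\|v\|_1\le2n\|v\|_B\qquad\forall\,v\in\mathbb R^n.\tag{6}$$
*The numbers $\rho_i:=\max\{a_i^\top v:\|v\|_B\le1\}$ then satisfy $\sum_{i\in I}\rho_i\le2n^2$.*

*Proof.* The middle expression in (6) is the support function of the symmetric set $Z=\sum_{i\in I}[-a_i,a_i]+[-1,1]^n$. Start with the standard basis, which lies in $Z$. While some point of $Z$ has a coefficient of modulus greater than $2$ in the current basis, exchange it for the corresponding basis vector. Such a point is found by maximizing linear functions over $Z$, which only requires choosing signs.

Each exchange at least doubles the modulus of the determinant, which never exceeds $(m+n)^n$. Hence there are at most $K$ exchanges. Let the final basis vectors be the rows of $B$. They lie in $Z$, which gives the left inequality in (6). Every point of $Z$ has coefficients in $[-2,2]$, which gives the right inequality.

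Finally, $\rho_i=\sum_j|a_i^\top B^{-1}e_j|$. Apply (6) to the $n$ vectors $B^{-1}e_j$ and sum. □

Let $h_0$ be the least power of two with $h_0\ge m+n$. By (6), $BW\subseteq[-h_0/2,h_0/2]^n$. Subdivide this cube dyadically down to side $1$. A dyadic cube $C$ of side $h$ defines a *cell of size $h$*,
$$Q=\{w\in W:\ Bw\in C\},$$
provided this set is nonempty. Cells defined by different cubes are regarded as different. The cells form a tree with at most $K$ levels and at most $(mK)^n$ nodes. Each cell is described by $4n$ linear inequalities.

For each cell $Q$, let $w_Q$ be its lexicographically first vertex. If $Q$ has size $h$, define
$$J_i(Q):=\big[a_i^\top w_Q-\rho_ih,\ a_i^\top w_Q+\rho_ih\big]\cap\big[-\tfrac14,\tfrac14\big].$$
This interval contains $a_i^\top w$ for every $w\in Q$. We say that row $i\in I$ *crosses* $Q$ if $\xi_i\in J_i(Q)$. Every other row is either satisfied throughout $Q$ or violated throughout $Q$.

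The cells, the points $w_Q$ and the intervals $J_i(Q)$ are determined by the coarse data. They are therefore not random in what follows.

## 4 Polynomial Bounds

Across a cell of size $h$, the function $V$ can change by an amount of order $h$. Its random fluctuation is only of order $\sqrt h$. To obtain bounds of the latter accuracy we must estimate the mean of $V$, and we do so by smoothing each indicator in (5). Smoothed indicators are a standard device for chance constraints; see, for example, [16]. We need a smoothing with negligible bias.

Let $\Pi$ be the orthogonal projection of $L^2[-1,1]$ onto the polynomials of degree less than $K$. In terms of the Legendre polynomials $\ell_d$,
$$(\Pi g)(t)=\sum_{d<K}\big(d+\tfrac12\big)\,\ell_d(t)\int_{-1}^1g\,\ell_d .$$
Since $|\ell_d|\le1$ on $[-1,1]$, the Cauchy–Schwarz and Bessel inequalities give
$$\|\Pi g\|_\infty\le(K^2/2)^{1/2}\|g\|_2\le K\|g\|_\infty.\tag{7}$$
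Define
$$p_i:=\Pi\big(\mathbf 1\{\,\cdot<\xi_i\}\big),\qquad p(w):=\sum_{i\in I}p_i(a_i^\top w).$$
The coefficients of $p$ can be computed in $(|I|+1)K^{O(n)}$ operations. By (7) and Markov's inequality for polynomials, $|p_i|\le K$ and $|p_i'|\le K^3$ on $[-1,1]$.

**Proposition 1.** *With probability at least $1-(mK)^{O(n)}e^{-K}$, both of the following hold.*

*(i) Every cell of size $1$ is crossed by at most $4K$ rows.*

*(ii) For every cell $Q$, of size $h$, and every $w\in Q$,*
$$\big|V(w)-V(w_Q)-p(w)+p(w_Q)\big|\le K^4\sqrt h .$$

*Proof.* The number of rows crossing a cell of size $1$ is a sum of independent indicators with mean at most $\sum_i2\rho_i\le4n^2\le K$. Part (i) follows from (4) and a union bound.

For (ii), first let $w=w_R$, where $R$ is a cell of size $1$ in the subtree of $Q$. Write $t_i=a_i^\top w_R$ and $t_i'=a_i^\top w_Q$. The quantity inside the absolute value is $\sum_{i\in I}X_i$, where
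$$X_i=\mathbf 1\{t_i<\xi_i\}-\mathbf 1\{t_i'<\xi_i\}-p_i(t_i)+p_i(t_i').$$

By linearity, $\mathbb Ep_i=\Pi G_i$. Lemma 3(ii) and (7) give $\|G_i-\Pi G_i\|_\infty\le(K+1)e^{-K}$. Hence $|\sum_i\mathbb EX_i|\le1$.

We also have $|X_i|\le3K$ and $\mathbb E|X_i|\le(1+K^3)|t_i-t_i'|$. Using (6),
$$\sum_i\mathbb EX_i^2\le6K^4\sum_i|t_i-t_i'|\le12nK^4h\le K^5h .$$
By (4), $|\sum_iX_i|\le K^3\sqrt{2h}+6K^2+1$ with probability at least $1-2e^{-K}$. Take a union bound over all pairs $Q,R$.

An arbitrary $w\in Q$ lies in some such $R$. Moving from $w_R$ to $w$ changes $V$ by at most $4K$, by (i). It changes $p$ by at most $2nK^3$, by (6). Since $h\ge1$ and $K\ge10^4n^2$, all these terms sum to at most $K^4\sqrt h$. □

Let $\mathcal G$ denote the event that (i) and (ii) hold. For real $j$, put
$$\Psi(w,j):=\begin{cases}\varphi(w)+\omega j&\text{if }w\in P\text{ and }j\le k,\\+\infty&\text{otherwise.}\end{cases}$$
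This function is nondecreasing in $j$. For real $r$, define
$$\operatorname{val}_r(Q):=\inf_{w\in Q}\Psi\big(w,V(w)+r\big).$$
Thus $\operatorname{val}_0(Q)$ is the optimal value of (1) restricted to $Q$.

**Definition 2.** *The* bound *of a cell $Q$ of size $h>1$ is*
$$\beta(Q):=\inf_{w\in Q}\Psi\big(w,\ V(w_Q)+p(w)-p(w_Q)-K^4\sqrt h\,\big).$$
*For a cell of size $1$, we set $\beta(Q):=\operatorname{val}_0(Q)$.*

With $\tau_h:=2K^4\sqrt h$, Proposition 1 gives
$$\operatorname{val}_{-\tau_h}(Q)\le\beta(Q)\le\operatorname{val}_0(Q)\qquad\text{on }\mathcal G.\tag{8}$$

**Lemma 5.** *The bound of a cell can be computed in $(|I|+1)(sK)^{O(n)}$ operations, provided the cell has size greater than $1$ or is crossed by at most $4K$ rows. For a cell of size $1$ with finite bound, the computation also yields a minimizer. Two bounds can be compared in $(sK)^{O(n)}$ operations.*

*Proof.* We use the following result [4, Section 14.2]. The infimum of a polynomial over a subset of $\mathbb R^{n'}$ defined by $s'$ polynomial inequalities, with all degrees at most $d$, can be computed in $(s'd)^{O(n')}$ operations. A finite infimum is represented as a specified root of a univariate polynomial, and two such roots can be compared within a bound of the same form [4, Chapter 10].

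For $h>1$, compute $w_Q$ and $V(w_Q)$ directly. Introduce a variable for the objective and clear the denominator of $\varphi$. The resulting problem has $n+1$ variables, $s+O(n)$ constraints and degree $O(K)$, so the result above applies.

For $h=1$, suppose that the bound is finite. It is attained at some $w^*$, since $V$ is lower semicontinuous. Intersect $Q\cap P$ with the crossing constraints that $w^*$ satisfies. On this polytope $V\le V(w^*)$, and $\varphi$ attains its minimum at a vertex. It therefore suffices to test the points determined by $n$ linearly independent equations chosen from at most $4K+4n+s$. □

## 5 Branching Scheme

### 5.1 Best-first search

Fix a depth-first order of the tree of cells. We compare pairs (value, cell) lexicographically, so that this order breaks ties.

**Algorithm 1** (search in one patch)

1. Compute $B$ and $p$. Start a list containing the root cell and its bound.
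2. Remove the cell $Q$ with the smallest pair $(\beta(Q),Q)$.
3. If $Q$ has size $1$, stop. Return its minimizer, or report the patch infeasible if $\beta(Q)=+\infty$.
4. Otherwise *split* $Q$: insert its children with their bounds, and go to Step 2. If a child of size $1$ is crossed by more than $4K$ rows, report failure instead.

**Definition 3.** *A cell $Q$ of size $h$ is* promising *if*
$$\big(\operatorname{val}_{-\tau_h}(Q),Q\big)<\big(\operatorname{val}_0(Q'),Q'\big)$$
*for every other cell $Q'$ of size $h$.*

In words, $Q$ would be the best cell of its size if it alone were excused $\tau_h$ violations.

**Proposition 2.** *On $\mathcal G$, Algorithm 1 solves (1) on the patch, and every cell that it splits is promising.*

*Proof.* Failure does not occur on $\mathcal G$. Before each removal, every leaf of the tree lies in the subtree of exactly one listed cell. By (8), all bounds are valid lower bounds. The last cell removed has the smallest bound, and that bound is exact. The answer is therefore correct.

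Suppose that $Q$ is split, and let $Q'\ne Q$ have the same size. Choose a leaf in the subtree of $Q'$ with the same optimal value as $Q'$. Let $Q''$ be the listed cell whose subtree contains this leaf. Then $Q''\ne Q$, and
$$\beta(Q'')\le\operatorname{val}_0(Q'')\le\operatorname{val}_0(Q').$$
The cell $Q''$ lies in the subtree of $Q'$, or is an ancestor of $Q'$ but not of $Q$. In both cases $Q''$ and $Q'$ are on the same side of $Q$ in the depth-first order. Since $Q$ was preferred to $Q''$, we obtain $(\beta(Q),Q)<(\operatorname{val}_0(Q'),Q')$. Now apply the left inequality in (8). □

### 5.2 Size of the search tree

The next proposition is the main step of the analysis. We show that a slight change in the distribution of the thresholds, favoring a promising cell, brings the best cell close to it. A slight change cannot make this event much more likely than it was before. Since there is only one best cell, few cells can be promising.

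**Proposition 3.** *For each size $h$, the expected number of promising cells of size $h$ is at most $3(2K^{14}+3)^n+1$.*

*Proof.* Set
$$H=K^{14}h,\qquad\theta=K^{-9}h^{-1/2},\qquad\gamma=\theta H=K^5\sqrt h,$$
$$\delta_i=\min\{\rho_iH,\tfrac12\},\qquad\mu=\theta\sum_{i\in I}\delta_i,\qquad r=\mu-\tfrac38\gamma .$$
By Lemma 4, $\sum_i\delta_i\le2n^2H$, and so $\mu\le K\gamma$. None of these numbers depends on a particular cell.

All cells in this proof have size $h$. Let $M\le(mK)^n$ be their number. The *winner* is the cell minimizing $(\operatorname{val}_r(Q),Q)$. Call $Q$ and $Q'$ *near* if $\|w_Q-w_{Q'}\|_B<H$, and *far* otherwise. Each cell is near at most $(2K^{14}+3)^n$ cells.

Fix a cell $Q$, and write $J_i(Q)=[l_i,u_i]$. We construct new thresholds $\xi_i'$, independently for $i\in I$. If $\xi_i\in(u_i,u_i+\delta_i]$, *mark* row $i$ with probability $\theta/f_i(\xi_i)\le4\theta$. Put
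$$\xi_i'=\begin{cases}l_i-(\xi_i-u_i)&\text{if }i\text{ is marked,}\\ \xi_i&\text{otherwise.}\end{cases}$$
Both $(u_i,u_i+\delta_i]$ and $[l_i-\delta_i,l_i)$ lie in $[-1,1]$, and $\xi_i'$ has density
$$\tilde f_i=f_i-\theta\,\mathbf 1_{(u_i,u_i+\delta_i]}+\theta\,\mathbf 1_{[l_i-\delta_i,l_i)} .$$
Let $V'$ and $\operatorname{val}'$ be defined from $\xi'$ as $V$ and $\operatorname{val}$ are from $\xi$.

*Claim a.* For every measurable set $E$, we have $\mathbb P\{\xi'\in E\}\le3\,\mathbb P\{\xi\in E\}+e^{-K}$.

*Proof of Claim a.* The likelihood ratio is $\mathcal L=\prod_i(1+Y_i)$, where $Y_i=\tilde f_i(\xi_i)/f_i(\xi_i)-1$. The $Y_i$ are independent with mean zero. By Lemma 3(i),
$$|Y_i|\le4\theta\le1/K,\qquad\mathbb EY_i^2\le8\theta^2\delta_i .$$
For $|Ky|\le1$ we have $(1+y)^K\le e^{Ky}\le1+Ky+K^2y^2$. Therefore
$$\mathbb E\mathcal L^K\le\exp\Big(8K^2\theta^2\sum_i\delta_i\Big)\le\exp(16n^2K^{-2})\le e .$$
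It follows that $\mathbb E[\mathcal L\,\mathbf 1\{\mathcal L>3\}]\le3^{1-K}e\le e^{-K}$. Split $\mathbb P\{\xi'\in E\}=\mathbb E[\mathcal L\,\mathbf 1\{\xi\in E\}]$ according to whether $\mathcal L\le3$. ♢

*Claim b.* With probability at least $1-2Me^{-K}$,
$$V'+r\le V-\tau_h\ \text{ on }Q,\qquad V'+r\ge V\ \text{ on every cell far from }Q.\tag{9}$$

*Proof of Claim b.* A marked row is violated throughout $Q$ before the change, and satisfied throughout $Q$ afterwards. Thus $V'=V-T$ on $Q$, where $T$ is the number of marked rows. Its mean is $\mu$.

Let $Q'$ be far from $Q$. Put $v=w_{Q'}-w_Q$, and let $d_i$ be the distance between the intervals $J_i(Q)$ and $J_i(Q')$. A marked row with $\xi_i-u_i<d_i$ does not change status anywhere on $Q'$, because $[\xi_i',\xi_i]$ misses $J_i(Q')$. Hence $V'\ge V-T_{Q'}$ on $Q'$, where $T_{Q'}$ counts the marked rows with $\xi_i-u_i\ge d_i$. Its mean is
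$$\mathbb ET_{Q'}=\mu-\theta\sum_{i\in I}\min\{\delta_i,d_i\}.$$

To estimate the sum, shrink $v$ to $v^0=Hv/\|v\|_B$. Then $|a_i^\top v^0|\le\rho_iH$ and $|a_i^\top v^0|\le|a_i^\top v|\le\frac12$. In particular, $|a_i^\top v^0|\le\delta_i$. Since also $d_i\ge|a_i^\top v|-2\rho_ih$, we obtain
$$\min\{\delta_i,d_i\}\ge|a_i^\top v^0|-2\rho_ih .$$
Summing, and using Lemma 4 together with $\|v^0\|_1\le n$, gives
$$\sum_{i\in I}\min\{\delta_i,d_i\}\ge H-n-4n^2h\ge H/2 .$$
Therefore $\mathbb ET_{Q'}\le\mu-\gamma/2$.

Each of $T$ and $T_{Q'}$ is a sum of independent indicators with variance at most $K\gamma$. The deviation in (4) is at most $K\sqrt{2\gamma}+K\le\gamma/8$, because $\gamma\ge K^5$. With the stated probability we thus have $T\ge r+\gamma/4$, and $T_{Q'}\le r$ for all far $Q'$. As $\gamma/4\ge\tau_h$, this proves (9). ♢

Suppose that $Q$ is promising for $\xi$ and that (9) holds. Since $\Psi$ is nondecreasing in its second argument, every far cell $Q'$ satisfies
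$$\big(\operatorname{val}'_r(Q),Q\big)\le\big(\operatorname{val}_{-\tau_h}(Q),Q\big)<\big(\operatorname{val}_0(Q'),Q'\big)\le\big(\operatorname{val}'_r(Q'),Q'\big).$$
The winner for $\xi'$ is then near $Q$. Claims a and b give
$$\mathbb P\{Q\text{ is promising}\}\le3\,\mathbb P\{\text{the winner for }\xi\text{ is near }Q\}+(2M+1)e^{-K}.$$

Now sum over $Q$. The winner for $\xi$ does not depend on $Q$, so the probabilities on the right sum to at most $(2K^{14}+3)^n$. The remaining terms sum to at most $1$, by (3). □

### 5.3 Proof of Theorem 1

Compute the data of all patches by Lemma 2, and run Algorithm 1 on each. Return the best point found, or report infeasibility if there is none. Cells of size $1$ are solved exactly, so any returned point is feasible.

By Proposition 2, the answer is correct if $\mathcal G$ holds in every patch. By Lemma 3 and Proposition 1, this fails with probability at most $L^n(mK)^{O(n)}e^{-K}$, which is at most $\zeta$ by (3).

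For the running time, consider one patch with admissible coarse data. On $\mathcal G$, only promising cells are split, and each has at most $2^n$ children. There are at most $K$ sizes. By Proposition 3, this contributes $K^{O(n)}$ to the expected number of cells generated. Outside $\mathcal G$, at most $(mK)^n$ cells are generated, which contributes at most $1$ by (3).

Keep the list in a heap, so that each insertion or removal takes $O(K)$ comparisons. By Lemmas 4 and 5, the conditional expected work in the patch is $(|I_U|+1)(sK)^{O(n)}$. Inadmissible coarse data add at most
$$me^{-K}\cdot(mK)^n\cdot(m+1)(sK)^{O(n)}\le(sK)^{O(n)}$$
to the expected work. Summing over the patches with Lemma 2 gives (2). □

## 6 Applications

### 6.1 Covering programs

The covering problem of [17] has no upper bounds on its variables, but suitable bounds follow from the data. Our perturbation preserves the signs and the zero pattern of the matrix.

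**Corollary 1.** *Consider $\min\{c^\top x:\ x\in\mathbb R^n_+,\ V(x)\le k\}$, where $c\ge0$ and all nonzero entries $a_{ij}$ lie in $[\underline a,\overline a]\subset(0,\infty)$. Let the $b_i$ be independent $N(1,\sigma^2)$ variables, with $0<\sigma\le1$. For $\zeta\in(0,1/2]$, an optimal solution can be found with probability at least $1-\zeta$ in an expected*
$$m\Big(\frac{n\,\overline a}{\sigma\,\underline a}\,\ln\frac{2m}{\zeta}\Big)^{O(n)}$$
*operations.*

*Proof.* Let $\Gamma=1+\sqrt{2\ln(2m/\zeta)}$. With probability at least $1-\zeta/2$, all $b_i\le\Gamma$. In that case, lowering any larger coordinate to $\Gamma/\underline a$ creates no violation and does not increase the cost. Restrict to $[0,\Gamma/\underline a]^n$ and rescale to the unit cube. Apply Theorem 1 with noise parameter $\sigma\underline a/(n\Gamma\overline a)$ and error probability $\zeta/2$. □

### 6.2 Portfolio selection and halfspace depth

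In a homogeneous system, one perturbed column can serve as the right-hand side. Given $q_1,\dots,q_m\in\mathbb R^d$, consider
$$\min\big\{c^\top x:\ x\in\mathbb R^d_+,\ e^\top x=1,\ |\{i:q_i^\top x<0\}|\le k\big\},\tag{10}$$
where $e$ is the vector of ones. This is the sampled portfolio problem of [17], with $q_i$ the returns in scenario $i$ in excess of the target. The *halfspace depth* of the origin is $\min_{y\ne0}|\{i:q_i^\top y\le0\}|$.

**Corollary 2.** *Let $d\ge2$, $0<\sigma\le1$ and $\zeta\in(0,1/2]$. Let the $q_i$ be independent normal vectors with arbitrary means in $[-1,1]^d$ and covariance $\sigma^2$ times the identity. Then problem (10), and the halfspace depth of the origin, can each be solved exactly with probability at least $1-\zeta$ in an expected*
$$\Big(m+\frac1\sigma\Big)\,\sigma^{2-d}\,\Big(d\ln\frac{2m}{\sigma\zeta}\Big)^{O(d)}$$
*operations.*

*Proof.* Let $\Gamma=1+\sqrt{2\ln(4md/\zeta)}$. Report failure if some entry exceeds $\Gamma$ in modulus. This has probability at most $\zeta/2$.

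For (10), write $x=y/e^\top y$, where $y\in[0,1]^d$ and $y_j=1$ for some $j$. Each choice of $j$ gives an instance of (1) with $d-1$ variables, objective $c^\top y/e^\top y$, and rows
$$\sum_{l\ne j}q_{il}y_l\ge-q_{ij}.$$

For the depth, note that almost surely any at most $d$ of the $q_i$ are linearly independent. Those with $q_i^\top y=0$ can then all be made positive by a small change of $y$. So the depth equals $\min_{y\ne0}|\{i:q_i^\top y<0\}|$. Minimize over each of the $2d$ facets of $[-1,1]^d$, setting $y_j=\pm1$ and $y_l=2x_l-1$ for $l\ne j$. This again gives instances of (1) with $d-1$ variables.

In each subproblem, condition on all columns other than $j$. We need only consider the case in which their entries are at most $\Gamma$ in modulus. The rows are then fixed, almost surely nonzero, and have $\ell_1$-norm at most $2d\Gamma$. The right-hand sides are independent normal variables with standard deviation $\sigma$. Apply Theorem 1 with noise parameter $\sigma/(2d\Gamma)$ and error probability $\zeta/(4d)$. □

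## 7 Concluding Remarks

We have shown that, over the unit cube and with fixed dimension, noise level and number of side constraints, a KVLP with Gaussian right-hand sides can be solved exactly, with high probability, in near-linear expected time. Many solutions may be nearly optimal for the mean problem. Within a patch, however, the noise leaves only polylogarithmically many competitive cells at each scale, in expectation.

The result has three limitations.

1. The bounds are valid only with high probability, so the algorithm gives no proof of optimality. We do not know whether a comparable running time is possible without error.
2. The factor $K^{O(n)}$ is very large, and we make no claim about practical performance on instances of the sizes tested in [17].
3. Theorem 2 shows, under randomized SETH, that the exponent of $1/\sigma$ in (2) is best possible. It does not exclude a running time of $\tilde O(m+\sigma^{-n})$, which would be better for intermediate values of $\sigma$.
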